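# Undecidability and a Degree Bound for Differential Riccati Equations in Contraction Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant solutions to the differential Riccati equation (DRE) of contraction analysis with polynomial data. We construct one stabilizable plant for which no algorithm, given a positive definite polynomial weight, decides whether the DRE has a positive definite solution. This holds for polynomial, analytic, and $C^\infty$ solutions alike. It is also undecidable whether a given eigenvector of the Hamiltonian matrix at the equilibrium extends to a nonlinear eigenvector in these classes. The proof reduces every linear system of partial differential equations with polynomial data to one scalar first-order equation, preserving polynomial and formal solvability. In particular, membership in the image of a fixed locally nilpotent derivation can be undecidable. In contrast, under a Kalman rank condition along the drift, real symmetric polynomial solutions to the DRE obey an explicit degree bound. They can then be computed without assuming that the Hamiltonian matrix is simple.

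**Index Terms.** Nonlinear systems, differential Riccati equations, nonlinear eigenvectors, contraction analysis, undecidability.

## I. Introduction

This paper asks which differential Riccati equations (DREs) of contraction analysis can be solved by an algorithm. Contraction analysis certifies that trajectories approach each other by exhibiting a metric in which infinitesimal displacements shrink [2]. For a control system, such a metric can be sought as a positive definite solution to a DRE [1], [3]. For constant data and a constant unknown, the DRE becomes the algebraic Riccati equation (ARE).

Kawano and Ohtsuka [1] carried the Hamiltonian eigenvector method over from the ARE to the DRE, and van der Schaft [4] gave a geometric account in terms of Lagrangian subbundles. In [1], meromorphic solutions are identified with invariant subspaces of a differential Hamiltonian matrix. Their definiteness is analyzed when this matrix is simple, that is, has a basis of nonlinear eigenvectors. That paper asks when a symmetric positive definite solution exists, and it leaves two tasks open: to find the eigenvectors, and to dispense with simplicity.

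We show that these questions have no general algorithmic answer for smooth time-invariant solutions, and we identify a large class in which polynomial solutions can be computed. First, we reduce every linear system of partial differential equations with polynomial data to a single equation $(\partial v/\partial x)f=g$, where $f$ is a triangular polynomial vector field. The reduction preserves both polynomial and formal solvability. Next, we construct a fixed stabilizable plant for which solvability of the DRE is undecidable, simultaneously in all classes between polynomials and formal power series. The dimension of this plant is large, and we do not optimize it. Finally, for a plant of dimension $n$ with data of degree at most $\nu$, we prove that a Kalman rank condition forces every real symmetric polynomial solution to have degree at most $n(n+2)\nu$.

Undecidability is known for systems of differential equations [5], and for power series and polynomial solutions of linear partial differential equations [6], [7]. The linear results encode a Diophantine equation $P=0$ in the operator $P(\tau_1\partial_{\tau_1},\dots,\tau_k\partial_{\tau_k})$. For a first-order operator, $P$ is linear and this encoding yields nothing. To our knowledge, the case of one derivation acting on one unknown function was open. It arises as the degree bound problem of symbolic integration [8]. For locally nilpotent derivations, van den Essen's algorithm [9, Sec. 1.4] decides polynomial solvability when the kernel is finitely generated, and we show that this hypothesis cannot be dropped. Stability of polynomial vector fields was recently proved undecidable [10], [11]. Our obstruction is of a different kind, since our plant is fixed and has an explicit stabilizing feedback.

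Our main tool is the counterexample of Daigle and Freudenburg [12] to Hilbert's fourteenth problem, whose invariants are described in [13], [14]. The new point is that linear algebra over these invariants can express differentiation. This was suggested by the Fourier transform of Laumon [15] and Rothstein [16], although our proof is elementary and does not use it. Degree bounds for scalar ordinary Riccati equations are classical [17], [18]. Our matrix bound rests on a form of Kalman's return difference identity [19].

**Notations:** All polynomials and power series have real coefficients, and data given to an algorithm have rational coefficients. A *formal* solution is a solution in formal power series at the origin. The degree of a matrix is the largest total degree of its entries. Matrix inequalities hold at every point, and $|\cdot|$ is the Euclidean norm. A vector field $f$ on $\mathbf R^n$ defines the derivation
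$$\delta_f(v)=\frac{\partial v}{\partial x}f, \tag{1}$$
which acts entrywise on matrices. The degree of this derivation is the degree of $f$. It is *triangular* if each $f_i$ is a polynomial in $x_1,\dots,x_{i-1}$. A triangular derivation is locally nilpotent, and its flow is polynomial in the state and time.

## II. Reduction Approach

### A. Differential Riccati Equation

Consider the plant
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbf R^n,\ u\in\mathbf R^m, \tag{2}$$
and a symmetric weight $Q(x)$, where $f$, $B$, and $Q$ are polynomial. With $A:=\partial f/\partial x$, the DRE is
$$\delta_f(X)+XA+A^{\rm T}X-XBB^{\rm T}X=-Q. \tag{3}$$
Throughout, a *solution* to (3) is real, symmetric, and independent of time.

**Example 2.1.** Let $B$ be constant, let $Q>0$, and let $X>0$ be a solution. Suppose that $(\partial X_{ij}/\partial x)B=0$ and that $B^{\rm T}X=\partial\alpha/\partial x$ for some $\alpha(x)$. Then $\delta x^{\rm T}X\delta x$ decreases along the variational system of (2) under the feedback $u=-\alpha(x)$ [1, Example 2.1]. To serve as a metric, $X$ must be free of poles. ◁

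The differential Hamiltonian matrix of [1] is
$$\mathcal H=\begin{bmatrix}A&-BB^{\rm T}\\-Q&-A^{\rm T}\end{bmatrix}.$$
A nonzero vector $\omega(x)$ is a *nonlinear right eigenvector* with eigenvalue $\lambda(x)$ if
$$\mathcal H\omega-\delta_f(\omega)=\lambda\omega. \tag{4}$$
At an equilibrium of $f$, (4) reduces to the ordinary eigenvalue equation.

**Definition 2.2.** A class $\mathcal F$ is *admissible* if it contains all polynomials and consists either of formal power series at the origin or of functions that are $C^\infty$ near the origin.

Polynomials, rational functions without real poles, analytic functions, and $C^\infty$ functions are admissible. The last two classes may be taken globally or near the origin. In every admissible class, a solution to (3) or (4) yields a formal solution by Taylor expansion.

### B. Daigle–Freudenburg Derivation

Up to the sign of $\tau$, the derivation of [12] is
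$$\Delta=a^3\partial_b+b\,\partial_c+c\,\partial_d-a^2\partial_\tau .$$
Direct differentiation shows that $\Delta$ annihilates $a$ and the polynomials
$$\begin{aligned}
T&=b+a\tau,\qquad F=b^2-2a^3c,\qquad G=b^3-3a^3bc+3a^6d,\\
\tilde G&=\tau G+a^2b^2c+3a^5bd-4a^5c^2,\\
h&=(F^3-G^2)/a^6=3b^2c^2-6b^3d-8a^3c^3+18a^3bcd-9a^6d^2 .
\end{aligned}\tag{5}$$

Take $k$ copies $(a_i,b_i,c_i,d_i,\tau_i)$ of the variables, and denote all $5k$ of them by $y$. A subscript $i$ marks an object of the $i$th copy, and $\partial_i:=\partial/\partial\tau_i$. Let $S$ be the ring of polynomials in $y$ annihilated by $\Delta_1,\dots,\Delta_k$. Let $\rho$ be the substitution that sets every $c_i$ and $d_i$ to zero. Then
$$\rho(T_i)=b_i+a_i\tau_i,\quad \rho(F_i)=b_i^2,\quad \rho(G_i)=b_i^3,\quad \rho(\tilde G_i)=\tau_ib_i^3,\quad \rho(h_i)=0. \tag{6}$$
For a polynomial or formal series $\phi$ in $\tau=(\tau_1,\dots,\tau_k)$, define
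$$[\phi]:=\prod_{i=1}^k(a_i+b_i\partial_i)\,\phi .$$
This map is injective, because $\phi$ is the coefficient of $a_1\cdots a_k$ in $[\phi]$.

**Proposition 2.3.** The following statements hold. They remain true when polynomials are replaced by formal power series throughout, including in the definition of $S$.

1) For $p\in S$, the part of $\rho(p)$ that is homogeneous of degree one in each pair $(a_i,b_i)$ equals $[\phi]$ for some polynomial $\phi(\tau)$.
2) There is a linear map $\sigma:\mathbf R[\tau]\to S$ with $\rho(\sigma(\phi))=[\phi]$. It sends monomials to computable polynomials with rational coefficients.
3) If $p\in S$ and $\rho(p)=0$, then $p\in h_1S+\dots+h_kS$.

*Proof:* 1) Write the part in question as
$$\sum_{J\subset\{1,\dots,k\}}\phi_J(\tau)\prod_{l\in J}b_l\prod_{l\notin J}a_l .$$
Applying $\rho$ to $\Delta_ip=0$ and setting $b_i=0$ gives
$$\big((a_i\partial_{b_i}-\partial_i)\rho(p)\big)\big|_{b_i=0}=0 .$$
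Comparing coefficients, we obtain $\phi_{J\cup\{i\}}=\partial_i\phi_J$ for $i\notin J$. Hence the part equals $[\phi_\emptyset]$.

2) Invariants with the required leading terms are known [12]–[14]. We give a direct construction, first for $k=1$. Define
$$\begin{aligned}
E&=a\partial_a+b\partial_b-c\partial_c-3d\partial_d,\\
\Theta_0&=b\partial_a+4a^2c\,\partial_b+3a^2d\,\partial_c-2ac\,\partial_\tau,\qquad \Theta=\tau E+\Theta_0 .
\end{aligned}$$
Evaluation on the five variables gives $E\Delta-\Delta E=2\Delta$ and $\Delta\Theta_0-\Theta_0\Delta=a^2E$. Since $\Delta\tau=-a^2$, it follows that
$$\Delta\Theta-\Theta\Delta=-2\tau\Delta .$$
Thus $\Theta$ maps $S$ into $S$.

The derivation $\Theta$ also preserves the ideal $(c,d)$. Modulo this ideal, it acts as $\tau(a\partial_a+b\partial_b)+b\partial_a$. By induction,
$$\rho(\Theta^ja)=a\tau^j+jb\tau^{j-1}=[\tau^j].$$
For general $k$, set $\sigma(\tau_1^{j_1}\cdots\tau_k^{j_k}):=\prod_i\Theta_i^{j_i}a_i$.

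3) Let $k=1$. By (5),
$$\mathbf R[a^{\pm1},b,c,d,\tau]=\mathbf R[a^{\pm1},b,T,F,G],$$
and $\Delta=a^3\partial_b$ in the coordinates on the right. Therefore $p\in\mathbf R[a^{\pm1},T,F,G]$.

Divide $p$ by $G^2-F^3$, with remainder $P_0+P_1G$, where $P_0,P_1\in\mathbf R[a^{\pm1},T,F]$. The elements $a,T,b$ are algebraically independent, and $\rho(p)=0$ gives
$$P_0(a,T,b^2)+b^3P_1(a,T,b^2)=0 .$$
Separating even and odd powers of $b$ yields $P_0=P_1=0$. Hence $h$ divides $a^jp$ for some $j$. As $a$ does not divide $h$, we have $p=hp'$ with $p'$ polynomial, and $\Delta p'=0$.

For general $k$, the ring $S$ is the tensor product of the $k$ individual kernels, and $\rho|_S$ is the tensor product of the individual restrictions. Its kernel is therefore $\sum_ih_iS$.

Finally, assign the positive weights $(1,3,3,3,2)$ to each $(a_i,b_i,c_i,d_i,\tau_i)$. Then $\Delta_i$ and $\rho$ preserve weights, $\Theta_i$ raises them by two, and $h_i$ is homogeneous. The formal statements follow by summing over homogeneous components. ∎

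**Example 2.4.** For $k=1$, we have $\sigma(1)=a$, $\sigma(\tau)=T$, and
$$\sigma(\tau^2)=a\tau^2+2b\tau+2a^2c,\qquad \sigma(\tau^3)=a\tau^3+3b\tau^2+6a^2c\tau+6a^4d .$$
The terms containing $c$ and $d$ correct $[\phi]$ to an invariant of $\Delta$. ◁

One linear relation with coefficients from $S$ now expresses both multiplication by $\tau_i$ and differentiation.

**Proposition 2.5.** Let $\chi_1,\dots,\chi_4$ be formal series in $\tau$. Then
$$\rho(G_i)[\chi_4]-\rho(\tilde G_i)[\chi_3]+\rho(a_iF_i)[\chi_2]-\rho(T_iF_i)[\chi_1]=0 \tag{7}$$
if and only if
$$\chi_2=\tau_i\chi_1,\qquad \chi_3=\partial_i\chi_1,\qquad \chi_4=\tau_i\partial_i\chi_1 . \tag{8}$$

*Proof:* Put $\epsilon_1=\chi_2-\tau_i\chi_1$, $\epsilon_2=\chi_4-\tau_i\chi_3$, and $\epsilon_3=\chi_3-\partial_i\chi_1$. By (6), the left side of (7) equals
$$b_i^2\prod_{l\ne i}(a_l+b_l\partial_l)\Big(a_i^2\epsilon_1+a_ib_i(\partial_i\epsilon_1+\epsilon_2)+b_i^2(\partial_i\epsilon_2+\epsilon_3)\Big).$$
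Taking the coefficient of $\prod_{l\ne i}a_l$ shows that this vanishes exactly when the expression in large parentheses does. That is equivalent to $\epsilon_1=\epsilon_2=\epsilon_3=0$. ∎

### C. Main Theorem

The next theorem shows that one scalar first-order equation is as hard to solve as an arbitrary linear system.

**Theorem 2.6.** Let $L$ be a matrix of linear partial differential operators with coefficients in $\mathbf Q[\tau_1,\dots,\tau_k]$, and let $\psi$ be a vector over the same ring. One can compute from $L$ a triangular derivation $D$ of degree at most nine, and from $(L,\psi)$ a polynomial $g$, both with rational coefficients, with the following property. The system
$$L\phi=\psi \tag{9}$$
has a polynomial (respectively, formal) solution if and only if the scalar equation
$$Dv=g \tag{10}$$
has a polynomial (respectively, formal) solution. Moreover, the variables of $D$ split as $\eta=(z,y,\xi)$ so that the following hold.

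1) $Dz=0$ and $Dg=0$. Both $g$ and the coefficients of $D$ are linear forms in $z$ over $\mathbf Q[y,\xi]$.
2) If (10) has a polynomial solution, it has one of the form $v=p(y)^{\rm T}\xi$ with $Dp=0$.

*Proof:* We first put (9) into a normal form. Each term of $L\phi$ is a constant times the result of applying a sequence of operators $\tau_i$ and $\partial_i$ to an unknown. For each such application, introduce three new unknowns by (8). This preserves polynomial and formal solvability. The resulting system has unknowns $\phi_j$ and two kinds of equations:

- relations $\sum_j\gamma_j\phi_j=\psi_e$ with rational constants $\gamma_j$;
- relations (8) among four unknowns $(\chi_1,\dots,\chi_4)=(\phi_{j_1},\dots,\phi_{j_4})$.

Next, we pass to linear algebra over $S$. Introduce an unknown $p_j$ for each $\phi_j$, and unknowns $p_{e1},\dots,p_{ek}$ for each relation $e$. Replace the two kinds of relations by
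$$\begin{aligned}
\sum_j\gamma_jp_j+\sum_lh_lp_{el}&=\sigma(\psi_e),\\
G_ip_{j_4}-\tilde G_ip_{j_3}+a_iF_ip_{j_2}-T_iF_ip_{j_1}+\sum_lh_lp_{el}&=0,
\end{aligned}\tag{11}$$
respectively. Write (11) as $Cp=\beta$. The entries of $C$ and $\beta$ lie in $S$. The matrix $C$ does not depend on $\psi$ and has degree at most eight.

We claim that (9) has a polynomial solution if and only if $Cp=\beta$ has a solution over $S$. Given $\phi$, set $p_j=\sigma(\phi_j)$. By Propositions 2.3 2) and 2.5, each equation in (11) holds after applying $\rho$. Proposition 2.3 3) then supplies $p_{el}\in S$ for which it holds exactly.

Conversely, given $p$, let $[\phi_j]$ be the part of $\rho(p_j)$ described in Proposition 2.3 1). Apply $\rho$ to (11), which removes the terms $h_lp_{el}$. In an equation of the first kind, take the part of degree one in every pair $(a_l,b_l)$. This gives $\sum_j\gamma_j[\phi_j]=[\psi_e]$. In an equation of the second kind, the coefficients are cubic forms in $(a_i,b_i)$ by (6). Taking the part of degree four in this pair and of degree one in the others gives (7), and hence (8). This proves the claim. The same argument applies to formal series.

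Finally, we merge all conditions into one derivation. Reductions from several derivations to one are familiar for kernels [20]. Introduce a variable $\xi_j$ for each column of $C$, a variable $z_i$ for each $\Delta_i$, and a variable $z'_e$ for each row of $C$. Let $z$ collect all $z_i$ and $z'_e$. Define
$$D=\sum_{i=1}^kz_i\Delta_i+\sum_{e,j}z'_eC_{ej}(y)\,\partial_{\xi_j},\qquad g=\sum_ez'_e\beta_e(y). \tag{12}$$
In the order $(z,y,\xi)$, the derivation $D$ is triangular and has degree at most nine. Property 1) is immediate.

If $Cp=\beta$ over $S$, then $Dp=0$ and $v=p^{\rm T}\xi$ solves (10). Conversely, let $Dv=g$ and put $v_0=v|_{z=0}$. The terms linear in $z$ give
$$\Delta_iv_0=0\quad(i=1,\dots,k),\qquad C\,(\partial v_0/\partial\xi)^{\rm T}=\beta .$$
Therefore $p:=(\partial v_0/\partial\xi)^{\rm T}|_{\xi=0}$ is annihilated by every $\Delta_i$ and satisfies $Cp=\beta$. Both directions are valid for polynomials and for formal series. This proves the equivalence and property 2). ∎

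To apply the theorem, we use a deterministic machine with two counters. Each nonhalting state carries one instruction. It either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There are two halting states, accepting and rejecting. Let $\mathcal L_+$ and $\mathcal L_-$ be the sets of integers $\ell\ge0$ that are accepted and rejected, respectively, from the initial counters $(\ell,0)$.

We fix a machine for which $\mathcal L_+$ and $\mathcal L_-$ are *recursively inseparable*: no decidable set contains $\mathcal L_+$ and is disjoint from $\mathcal L_-$. Such a machine exists because two counters can simulate any program, with input $j$ encoded as $2^j$ [21, Ch. 14]. It suffices to simulate the program that runs the $j$th Turing machine on $j$ and, if it halts, tests whether the output is zero.

**Corollary 2.7.** There are a fixed triangular derivation $D$ of degree at most nine and a computable sequence of polynomials $g_\ell$, with properties 1) and 2) of Theorem 2.6, such that:

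- $Dv=g_\ell$ has a polynomial solution if and only if $\ell\in\mathcal L_+$;
- $Dv=g_\ell$ has a formal solution if and only if $\ell\notin\mathcal L_-$.

In particular, membership in the image of the locally nilpotent derivation $D$ is undecidable.

*Proof:* Use $\tau_1,\tau_2$ for the counters and $\tau_3$ for time. Take an unknown $\phi_j$ for each state $j$. If $j$ tests counter $i$, add two unknowns and the equations
$$\phi_j=\phi_j^0+\tau_i\phi_j^+,\qquad \partial_i\phi_j^0=0 .$$
These force $\phi_j^0=\phi_j|_{\tau_i=0}$ and determine $\phi_j^+$. We say that such a state sends $\phi_j^0$ to its successor on the zero branch and $\phi_j^+$ to its other successor. A state that increments counter $i$ sends $\tau_i\phi_j$ to its successor. Halting states send nothing. For every state $j$, impose
$$\phi_j-\tau_3\,(\text{sum of the expressions sent to }j)=\begin{cases}\tau_1^\ell,&j\text{ initial},\\0,&\text{otherwise.}\end{cases}$$

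By induction on the power of $\tau_3$, this system has exactly one formal solution. In it, $\phi_j$ is the sum of $\tau_1^{n_1(t)}\tau_2^{n_2(t)}\tau_3^t$ over the times $t$ at which the machine is in state $j$, where $n_1(t),n_2(t)$ are the counters. The solution is polynomial exactly when the machine halts.

Add the equation $\phi_{\rm reject}=0$. The enlarged system has a formal solution exactly when $\ell\notin\mathcal L_-$, and a polynomial solution exactly when $\ell\in\mathcal L_+$. Only its right side depends on $\ell$, so Theorem 2.6 gives the result. ∎

## III. Detailed Properties of the Riccati Equation

Equation (10) alone does not settle the problem for the DRE. In (3), the matrix $A$ is a Jacobian, and the weights and solutions of interest are positive definite. We now show that undecidability survives these restrictions, and we give a condition that removes it for polynomial solutions. Define
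$$B_0:=B,\qquad B_{i+1}:=AB_i-\delta_f(B_i).$$

**Definition 3.1.** Plant (2) satisfies the *Kalman rank condition along the drift* if $[B_0\ \cdots\ B_{n-1}]$ has rank $n$ at some point.

At an equilibrium of $f$, we have $B_i=A^iB$. Thus the condition holds whenever the linearization at one such equilibrium is controllable.

**Theorem 3.2.** Let $\mathcal L_\pm$ be as in Section II. The data constructed in 1)–3) have rational coefficients.

1) There is a fixed polynomial plant with a complete drift of degree at most nine, $f(0)=0$, and constant $B$, which a polynomial feedback turns into $\dot x=-x$. For this plant there is a computable sequence of polynomial weights $Q_\ell\ge I$ such that:
   - if $\ell\in\mathcal L_+$, then (3) has a polynomial solution $X\ge I$;
   - if $\ell\notin\mathcal L_+$, then (3) has no polynomial solution;
   - if $\ell\in\mathcal L_-$, then (3) has no formal solution.
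2) For the data in 1), $-1$ is an eigenvalue of $\mathcal H(0)$ of multiplicity one, with an eigenvector $\omega_0$ independent of $\ell$. If $\ell\in\mathcal L_+$, then (4) has a polynomial solution with $\lambda=-1$ and $\omega(0)=\omega_0$. If $\ell\in\mathcal L_-$, it has no formal solution $(\lambda,\omega)$ with $\omega(0)=\omega_0$.
3) There are a fixed polynomial plant with $f(0)=0$ and $B=I$, and a computable sequence of polynomial weights $Q_\ell\ge I/4$, with the following property. If $\ell\in\mathcal L_+$, then (3) has a positive definite analytic solution near the origin. If $\ell\in\mathcal L_-$, it has no formal solution with $X(0)>0$.
4) Let $f$, $B$, and $Q=Q^{\rm T}$ have degree at most $\nu\ge1$, and let the Kalman rank condition along the drift hold. Then every polynomial solution to (3) satisfies
$$\deg X\le n(n+2)\nu .$$

**Corollary 3.3.** Let $\mathcal F$ be an admissible class.

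1) For the plant in Theorem 3.2 1), no algorithm decides, given a polynomial $Q\ge I$, whether (3) has a solution in $\mathcal F$. This remains true if the solution must be positive definite (at the origin, for formal series). Solvability of (4) in $\mathcal F$ with $\omega(0)=\omega_0$ is undecidable as well.
2) For the same plant, no computable function of $Q$ bounds the least degree of a polynomial solution whenever one exists.
3) For the fully actuated plant in Theorem 3.2 3), existence of a positive definite analytic, or $C^\infty$, solution near the origin is undecidable.
4) For rational polynomial data satisfying the Kalman rank condition along the drift, an algorithm decides whether (3) has a polynomial solution that is positive definite everywhere. If so, it returns one with real algebraic coefficients. For constant $B$, the two additional conditions in Example 2.1 may be imposed.

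*Proof:* An algorithm for a problem in 1) or 3), applied to the weights $Q_\ell$, would separate $\mathcal L_+$ from $\mathcal L_-$.

Once the degree of $X$ is bounded, (3) is a finite system of quadratic equations in the coefficients of $X$. The conditions in Example 2.1 are linear equations in these coefficients, and positive definiteness is a first-order condition over the reals. Real quantifier elimination [22] decides such a system and produces an algebraic solution if there is one. This proves 4). It also shows that a computable bound in 2) would contradict 1). ∎

Part 4) does not require $\mathcal H$ to be simple. Part 3) shows that the algorithm does not extend to local analytic solutions. The rest of this section proves Theorem 3.2.

### A. Proofs of 1) and 2)

Let $D$, $g_\ell$, and $\eta=(z,y,\xi)\in\mathbf R^N$ be as in Corollary 2.7. Let $E_z$ be the Euler derivation in the variables $z$, so that $E_zz=z$ and $E_z$ annihilates the other variables. We need two elementary facts.

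**Proposition 3.4.** Given a polynomial $P(\eta)$ with rational coefficients, one can compute a polynomial $M(\eta)$ such that
$$M\ge|P|,\qquad M\ge|DM|,\qquad E_zM\ge0 .$$

*Proof:* Give $\eta_i$ the weight $10^i$. Since $D$ is triangular of degree at most nine, it strictly lowers weighted degree. Choose a positive multiple $J$ of $2\cdot10^N$ that exceeds the weighted degree of $P$, and put $M_0=\sum_i\eta_i^{J/10^i}$. All exponents are even, so $M_0\ge0$ and $E_zM_0\ge0$.

A monomial of weight $j<J$ is bounded in absolute value by $M_0^{j/J}$. Both $P$ and $DM_0$ are linear combinations of such monomials. Hence $M=M_0+M_1$ has the required properties for a sufficiently large computable integer $M_1$. ∎

**Proposition 3.5.** Suppose that $f(0)=0$ and that $A(0)$ has only integer eigenvalues. Let $K$ be a square matrix of formal series such that $K(0)$ has no integer eigenvalue. Then $\delta_f(\zeta)+K\zeta=0$ has only the formal solution $\zeta=0$.

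*Proof:* If $\zeta\ne0$, its lowest homogeneous part is annihilated by $\delta_{A(0)x}+K(0)$. These two operators commute. On homogeneous polynomials, the eigenvalues of the first are sums of eigenvalues of $A(0)$, and hence integers. The sum of the two operators is therefore invertible, a contradiction. ∎

*Proof of 1):* Let $x=(\eta,w,r)$, where $w$ and $r$ are scalars, and let $n=N+2$. Define the plant by
$$\delta_f=D-w^4E_z+w\partial_w-r\partial_r,\qquad B=\begin{bmatrix}I_{n-1}\\0\end{bmatrix}. \tag{13}$$
The equations for $w$, $r$, and then $z$ are linear, and the remaining states follow by successive integration. Thus $f$ is complete. It has degree at most nine and vanishes at the origin. Every state except $r$ is actuated, and $\dot r=-r$, so a polynomial feedback yields $\dot x=-x$. Moreover, $A=\operatorname{diag}(A_1,-1)$, and the eigenvalues of $A_1(0)$ are $0$ and $1$.

We take $Q_\ell=\operatorname{diag}(\hat Q,q_\ell)$. For the first block, put
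$$\kappa=\kappa_0(1+|x|^2)^4,\qquad \hat Q=(\kappa^2-\delta_f(\kappa))I-\kappa(A_1+A_1^{\rm T}). \tag{14}$$
Since $\deg f\le9$, there is a constant $\Gamma$, independent of $\kappa_0>0$, such that
$$|\delta_f(\kappa)|/\kappa+2\|A_1\|\le\Gamma(1+|x|^2)^4 .$$
Fix a rational noninteger $\kappa_0\ge\Gamma+1$. Then $\kappa\ge1$ and $\hat Q\ge I$.

For the second block, put $\Phi=D|\xi|^2+2g_\ell$. The equation $Dv=\Phi$ has a polynomial or formal solution exactly when $Dv=g_\ell$ does. By Theorem 2.6 1), we can write $\Phi=z^{\rm T}\varphi$ with $\varphi$ polynomial. Apply Proposition 3.4 to $P=|\varphi|^2$ and set $V=|z|^2M$. Then $V\ge\Phi^2$, and
$$2V-\delta_f(V)=|z|^2(2M-DM)+w^4(2V+|z|^2E_zM)\ge2w^4\Phi^2 .$$
Consequently,
$$q_\ell:=2+2V-\delta_f(V)-w^2\Phi\ \ge\ 2+2(w^2\Phi)^2-w^2\Phi\ \ge\ 1 .$$
Thus $Q_\ell\ge I$, and $Q_\ell$ is computable from $\ell$.

Partition the unknown as $X=\begin{bmatrix}X_1&X_2\\X_2^{\rm T}&Y\end{bmatrix}$, with $Y$ scalar. Equation (3) becomes
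$$\delta_f(X_1)+X_1A_1+A_1^{\rm T}X_1-X_1^2=-\hat Q, \tag{15}$$
$$\delta_f(X_2)+(A_1^{\rm T}-X_1-I)X_2=0, \tag{16}$$
$$\delta_f(Y)-2Y-X_2^{\rm T}X_2=-q_\ell . \tag{17}$$
By (14), $X_1=\kappa I$ solves (15). When $X_2=0$, the substitution $Y=1+V+Z$ turns (17) into
$$\delta_f(Z)-2Z=w^2\Phi . \tag{18}$$

Suppose that $\ell\in\mathcal L_+$. Take $p(y)$ from Theorem 2.6 2), and let $v=|\xi+p|^2$. Then $v\ge0$, $Dv=\Phi$, and $E_zv=0$. Hence $Z=w^2v$ solves (18), and
$$X=\operatorname{diag}\big(\kappa I,\ 1+V+w^2v\big)\ge I \tag{19}$$
is a polynomial solution.

Conversely, let $X$ be any formal solution. At the origin, (15) is an ARE with Hamiltonian matrix
$$\mathcal H_1=\begin{bmatrix}A_1(0)&-I\\-\hat Q(0)&-A_1(0)^{\rm T}\end{bmatrix}.$$
For every symmetric solution $P$ of this ARE, $\mathcal H_1$ is similar to a block triangular matrix with diagonal blocks $A_1(0)-P$ and $-(A_1(0)-P)^{\rm T}$. Taking $P=\kappa_0I$ shows that $\mathcal H_1$ has no integer eigenvalue. Taking $P=X_1(0)$ then shows that $A_1(0)-X_1(0)$ has none. Proposition 3.5 applied to (16) gives $X_2=0$.

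Thus $Z=Y-1-V$ solves (18). Let $v(\eta)$ be the coefficient of $w^2r^0$ in $Z$. The term $w^4E_z$ in (13) does not contribute to this coefficient of (18), so $Dv=\Phi$. Corollary 2.7 gives $\ell\notin\mathcal L_-$. If $X$ is polynomial, then so is $v$, and $\ell\in\mathcal L_+$. ∎

*Proof of 2):* Coordinates $n$ and $2n$ form a decoupled block
$$\begin{bmatrix}-1&0\\-q_\ell&1\end{bmatrix}$$
of $\mathcal H$. At the origin, the complementary block is $\mathcal H_1$, and $q_\ell(0)=2$. Hence $-1$ has multiplicity one, with eigenvector $\omega_0=[e_n^{\rm T}\ e_n^{\rm T}]^{\rm T}$, where $e_n$ is the last unit vector.

If $\ell\in\mathcal L_+$, take $Y=1+V+w^2v$ from (19). Then $Y(0)=1$, and $\omega=[e_n^{\rm T}\ Ye_n^{\rm T}]^{\rm T}$ satisfies (4) with $\lambda=-1$.

Conversely, a formal solution to (4) satisfies
$$\delta_f(\omega_n)=-(1+\lambda)\omega_n,\qquad \delta_f(\omega_{2n})=(1-\lambda)\omega_{2n}-q_\ell\omega_n .$$
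If $\omega(0)=\omega_0$, then $Y=\omega_{2n}/\omega_n$ is a formal series with $\delta_f(Y)-2Y=-q_\ell$. Thus $\operatorname{diag}(\kappa I,Y)$ solves (3), and 1) gives $\ell\notin\mathcal L_-$. ∎

**Remark 3.6.** For these data, the difficulty lies in removing poles. Indeed,
$$v=|\xi|^2+\frac{2g_\ell b_1}{z_1a_1^3}$$
satisfies $Dv=\Phi$ and $E_zv=0$. The diagonal matrix in (19), formed with this $v$, is therefore a rational solution for every $\ell$.

Moreover, $\mathcal H$ is simple in the sense of [1], where eigenvectors may depend on time. Since $f$ is complete, the equation $\partial_t\Psi+\delta_f(\Psi)=\mathcal H\Psi$ with $\Psi(x,0)=I$ has a global invertible analytic solution. Its columns form a basis of such eigenvectors. Thus the simplicity assumption does not restore decidability. ◁

### B. Proof of 3)

*Proof of 3):* With the same state $x=(\eta,w,r)$, now take
$$\delta_f=D+w\partial_w,\qquad B=I_n .$$
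Then $A=\operatorname{diag}(A_1,0)$. Define $\kappa$ and $\hat Q\ge I$ by (14) for this drift, again with a large rational noninteger $\kappa_0$.

Put $s=w^2g_\ell$. Since $Dg_\ell=0$, we have $\delta_f(s)=2s$. Let
$$\mu=1+s+s^2,\qquad q_\ell=\mu^2+\delta_f(\mu)=\mu^2+2s+4s^2\ \ge\ \tfrac9{16}-\tfrac14 .$$
Then $Q_\ell:=\operatorname{diag}(\hat Q,q_\ell)\ge I/4$.

The ARE at the origin has $B=I$ and a positive definite weight. Its positive definite solution is therefore unique, and it equals $\operatorname{diag}(\kappa_0I,1)$. For a formal solution to (3) with this value at the origin, the off-diagonal block satisfies
$$\delta_f(X_2)+(A_1^{\rm T}-X_1-YI)X_2=0 .$$
Proposition 3.5 gives $X_2=0$. As $\kappa I$ solves the first diagonal block, the problem reduces to
$$\delta_f(Y)-Y^2+q_\ell=0,\qquad Y(0)=1. \tag{20}$$

Write $\varepsilon(s)=\exp(-s-s^2/2)=\sum_j\varepsilon_js^j$, so that $\varepsilon_0=1$ and $\varepsilon_1=-1$. The substitution $Y=-\mu+\varepsilon/Z$, with $Z(0)=1/2$, is invertible for formal series and for analytic germs. Using $\delta_f(\varepsilon)=-2(\mu-1)\varepsilon$, we obtain
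$$\delta_f(Y)-Y^2+q_\ell=\frac{\varepsilon}{Z^2}\big(2Z-\delta_f(Z)-\varepsilon\big).$$
Thus (20) is equivalent to
$$\delta_f(Z)-2Z=-\varepsilon(s). \tag{21}$$

The coefficient $v$ of $w^2r^0$ in a formal solution to (21) satisfies $Dv=g_\ell$. This is impossible for $\ell\in\mathcal L_-$. For $\ell\in\mathcal L_+$, take a polynomial $v$ with $Dv=g_\ell$. Then
$$Z=w^2v-\sum_{j\ne1}\frac{\varepsilon_j}{2j-2}\,s^j$$
is entire, solves (21), and has $Z(0)=1/2$. The resulting solution $\operatorname{diag}(\kappa I,Y)$ is analytic and positive definite near the origin. ∎

### C. Proof of 4)

The quadratic term of the DRE limits the growth of $X$ in the directions $B_i$. This step does not need the rank condition.

**Proposition 3.7.** Let $f$, $B$, and $Q$ have degree at most $\nu\ge1$, and let $X$ be a polynomial solution to (3). Then $P_{ij}:=B_i^{\rm T}XB_j$ satisfies
$$\deg P_{ij}\le\tfrac32\nu(i+j+1),\qquad i,j\ge0 .$$

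*Proof:* Differentiate $P_{ij}$, and use (3) together with $\delta_f(B_i)=AB_i-B_{i+1}$. This gives
$$P_{i+1,j}+P_{i,j+1}=P_{i0}P_{0j}-\delta_f(P_{ij})-B_i^{\rm T}QB_j . \tag{22}$$
Suppose that
$$\theta:=\sup_{i,j}\frac{\deg P_{ij}}{i+j+1}>\frac{3\nu}2 .$$
By induction, $\deg B_i\le(i+1)\nu$, and so $\deg P_{ij}\le\deg X+(i+j+2)\nu$. Only finitely many of the ratios can therefore exceed $3\nu/2$, and the supremum is attained.

Let $\bar P_{ij}$ be the homogeneous part of $P_{ij}$ of degree $\theta(i+j+1)$, taken to be zero if this number is not an integer. At least one $\bar P_{ij}$ is nonzero, only finitely many are, and $\bar P_{ji}=\bar P_{ij}^{\rm T}$.

The last two terms of (22) have degrees at most $\theta(i+j+1)+\nu$ and $(i+j+3)\nu$. Both are smaller than $\theta(i+j+2)$. Taking the part of the latter degree yields
$$\bar P_{i+1,j}+\bar P_{i,j+1}=\bar P_{i0}\bar P_{0j}. \tag{23}$$

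Fix $x\in\mathbf R^n$, and define the real matrix polynomial
$$K(t)=I+\sum_j\bar P_{0j}(x)t^{j+1}.$$
By (23),
$$(s+t)\sum_{i,j}\bar P_{ij}(x)s^it^j=K(s)^{\rm T}K(t)-I. \tag{24}$$
Taking $t$ purely imaginary and $s=-t$ shows that $K(t)$ is unitary on the imaginary axis. A polynomial that is bounded on this axis is constant, so $K=I$. Then (24) gives $\bar P_{ij}(x)=0$ for all $i,j$. Since $x$ is arbitrary, this is a contradiction. ∎

*Proof of 4):* Let $\mathcal D_i$ be the span of the columns of $B_0,\dots,B_i$ over $\mathbf R(x)$. By the Leibniz rule, the map $\zeta\mapsto A\zeta-\delta_f(\zeta)$ sends $\mathcal D_i$ into $\mathcal D_{i+1}$. Hence these spaces increase strictly until they become stationary.

By the rank condition, we can choose independent columns $u_1,\dots,u_n$ such that $u_j$ is a column of $B_{i_j}$ and $i_j\le j-1$. Put
$$U=[u_1\ \cdots\ u_n],\qquad \Sigma=\sum_j(i_j+1)\nu\le\tfrac12n(n+1)\nu .$$
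Row $j$ of the adjugate $\operatorname{adj}U$ has degree at most $\Sigma-(i_j+1)\nu$. Moreover, $\det U$ is a nonzero polynomial, and
$$(\det U)^2X=(\operatorname{adj}U)^{\rm T}(U^{\rm T}XU)\operatorname{adj}U .$$
The $(j,l)$ entry of $U^{\rm T}XU$ is an entry of $P_{i_ji_l}$. Proposition 3.7 therefore gives
$$\begin{aligned}
\deg X&\le\max_{j,l}\Big\{2\Sigma-(i_j+i_l+2)\nu+\tfrac32\nu(i_j+i_l+1)\Big\}\\
&\le n(n+1)\nu+n\nu=n(n+2)\nu .
\end{aligned}$$
This proves 4). ∎

## IV. Conclusion

We reduced linear systems of partial differential equations with polynomial data to one scalar equation along a triangular vector field, preserving polynomial and formal solvability. As a result, for one fixed stabilizable plant, two problems are undecidable in every admissible class: whether the DRE has a time-invariant solution, and whether a prescribed eigenvector at the equilibrium extends to a nonlinear one. Under the Kalman rank condition along the drift, polynomial solutions have an explicit degree bound and can be computed.

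The undecidability results do not cover solutions that have poles at the origin, depend on time, or are only finitely differentiable. They also do not impose the additional conditions of Example 2.1. These variants, and the smallest dimension in which undecidability occurs, are left open.
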